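# On semi-convergence of block SOR and multiplicative Schwarz methods for singular complex symmetric linear systems: exact angle conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block SOR and its overlapping form, the multiplicative Schwarz method, for consistent and possibly singular systems whose numerical range lies in a sector of opening $\varphi<\pi$. Complex symmetric matrices with positive semi-definite real and imaginary parts have this property with $\varphi=\pi/2$. For a cyclic sweep over $J\ge2$ subspaces with exact local solves, and for each relaxation parameter in $(0,2)$, we find the exact range of $\varphi$ in which the method succeeds for all matrices and all spanning subspaces. Without relaxation, the range is $\varphi<\pi/J$ for the solver and $\varphi<2\pi/J$ for the GMRES preconditioner. Strictly inside these ranges we prove energy semi-norm bounds that depend on the stability constant of the splitting but not on the dimension. For the solver we compute the worst-case semi-convergence factor to first order in that constant, and optimize it when $J\ge3$ and $\varphi<\pi/2$. We also find the exact parameter range of a variant with real P-SHSS local solves.

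**Keywords:** Complex linear systems; SOR; Multiplicative Schwarz method; Semi-convergence; Preconditioning

## 1. Introduction

We are concerned with the consistent linear system
$$Ax\equiv(W+iT)x=b,\tag{1.1}$$
in which $W,T\in\mathbb R^{n\times n}$ are symmetric positive semi-definite and may have common null vectors. Such systems describe, for example, resistor–capacitor networks and diffusion with a complex coefficient. The numbers $x^*Ax$ lie in the first quadrant. More generally, we say that $A$ has *angle at most* $\varphi<\pi$ if they lie in a closed sector with vertex $0$ and opening $\varphi$.

Bai [2] and Chen and Liu [3] analyzed the semi-convergence of the HSS and MHSS methods. Li and Ma [1] did so for the P-SHSS method of Zeng and Ma [4], and also studied its preconditioned spectrum and its parameters. Each step of these methods solves a system of full order $n$. We ask the same questions for relaxation methods, which solve only local problems.

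For $\varphi=0$ the answer is classical. By the Ostrowski–Reich theorem [5] and Keller's extension to singular matrices [6], SOR succeeds for every relaxation parameter in $(0,2)$. Halperin's theorem [7] covers cyclic orthogonal projections in Hilbert space.

For non-Hermitian matrices, the results known to us need further hypotheses. These include consistent ordering [5], definiteness conditions on the splitting [8], and generalized diagonal dominance [9]. Cai and Widlund [10] treat the Schwarz method when the non-Hermitian part has lower order. MacLachlan and Oosterlee [11] develop complex multigrid with the help of local Fourier analysis. Xie, Chen and Qiu [12] give angle conditions for Richardson iteration, including the singular case.

In this paper we determine exactly how far the classical theorems extend in $\varphi$. For block Gauss–Seidel with $J\ge2$ blocks, overlapping or not, Theorems 3.2 and 3.4 give the following.

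- Semi-convergence holds for every matrix of angle at most $\varphi$ and every choice of blocks **if and only if $\varphi<\pi/J$**.
- Preconditioned GMRES, in the energy semi-norm, succeeds on all these problems **if and only if $\varphi<2\pi/J$**.

Both thresholds are found for every relaxation parameter. The positive results do not need $A=A^\top$, while complex symmetric examples prove sharpness.

The proof takes a discrete Fourier transform along one sweep. It then rotates the resulting identity by a scalar, as P-SHSS rotates (1.1), but with a different rotation for each candidate eigenvalue.

Some special cases and ingredients have precedents. Two disjoint blocks can be handled by Young's theory [5]. For $\varphi=0$ without relaxation, our eigenvalue region is the $J$th power of a regular polygon, known as the range of Bargmann invariants [13]. A related angle condition appears in Asplund's work on cyclic monotonicity [14]. Resolvent estimates for products of orthogonal projections are used in [15], rotating families of vectors in [16], and singular Gram matrices in [17].

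Section 2 states the methods and Section 3 contains the analysis. Section 4 gives examples, and Section 5 concludes.

## 2. The methods and their implementations

Let $A\ne0$ have angle at most $\varphi=2\theta$. After multiplying the system by a scalar, we may assume
$$A=H+iK,\qquad H\succeq0,\quad K=K^*,\qquad |x^*Kx|\le\tan\theta\;x^*Hx.\tag{2.1}$$
For (1.1), the factor $1-i$ gives $H=W+T$, $K=T-W$ and $\theta=\pi/4$. We write $|x|_H=(x^*Hx)^{1/2}$, and $x_*$ denotes any solution.

Fix $J\ge2$ and $0<\gamma<2$. An *admissible problem* consists of a matrix (2.1), a vector $b\in\operatorname{range}(A)$, and matrices $V_1,\dots,V_J$ whose columns together span $\mathbb C^n$.

**Algorithm 2.1** (*Multiplicative Schwarz method with relaxation*). To obtain $x^{(k+1)}$ from $x=x^{(k)}$, perform
$$x\leftarrow x+\gamma V_j(V_j^*AV_j)^\dagger V_j^*(b-Ax),\qquad j=1,\dots,J.$$

If the $V_j$ partition the columns of $I$, this is block SOR, and $\gamma=1$ gives block Gauss–Seidel. Mutually uncoupled blocks that are treated consecutively count as one block, so in practice $J$ is a number of colors. The iterates do not depend on the scalar used in (2.1). We write the iteration matrix as $\mathcal T=I-RA$, where the preconditioner $R$ is one sweep from a zero start.

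For (1.1) and real $V_j$, the following variant needs only real Cholesky factorizations.

**Algorithm 2.2** (*Multiplicative P-SHSS method*). Given $\alpha>0$, perform
$$x\leftarrow x+\gamma(1-i)V_j\big(\alpha I+V_j^\top(W+T)V_j\big)^{-1}V_j^\top(b-Ax),\qquad j=1,\dots,J.$$

A single such step with $V_j=I$ and $\gamma=1$ is the P-SHSS step of [1,4] with $\omega=1$.

We call a method *semi-convergent* if its iterates converge to a solution from every starting vector. Throughout, we put
$$\delta=\frac\pi J,\qquad \kappa=\frac{\gamma}{2-\gamma},\qquad g(\zeta)=\frac{\zeta-1}{\zeta-1+\gamma},$$
$$h(t)=\arg(\kappa\cos t+i\sin t),\qquad 0\le t\le\pi.$$
The function $h$ increases from $0$ to $\pi$ and satisfies $h(\pi-t)=\pi-h(t)$. For $\gamma=1$ it is $h(t)=t$.

## 3. Semi-convergence analysis and preconditioning properties

Until Theorem 3.6 we consider Algorithm 2.1. We first remove the null space.

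Since $\tan\theta\,H\pm K\succeq0$, the matrix $K$ vanishes on $\operatorname{null}(H)$. Write $H=F^*F$, with $F\in\mathbb C^{r\times n}$ of full row rank. Then
$$A=F^*BF,\qquad B=I+iS,\qquad S=S^*,\quad \|S\|\le\tan\theta.$$
Let the columns of $Q_j$ be an orthonormal basis of $\mathcal V_j=\operatorname{range}(FV_j)$, and define
$$P_j=Q_jQ_j^*,\qquad \Pi_j=Q_j(Q_j^*BQ_j)^{-1}Q_j^*B,\qquad E=(I-\gamma\Pi_J)\cdots(I-\gamma\Pi_1).$$
Thus $\Pi_ju$ is the unique $d\in\mathcal V_j$ with $B(u-d)\perp\mathcal V_j$, and $\|\Pi_j\|\le\sec\theta$. The *stability constant*
$$\mu=\lambda_{\min}(P_1+\dots+P_J)\in(0,J]$$
is the smallest nonzero eigenvalue of the additive Schwarz operator for $H$.

**Lemma 3.1.** *The matrix $\mathcal T$ is the identity on $\operatorname{null}(A)$, and $F\mathcal T=EF$. The method is semi-convergent if and only if $\rho(E)<1$. In that case its semi-convergence factor is $\rho(E)$.*

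**Proof.** Write $FV_j=Q_jG_j$ with $G_j$ of full row rank. Then
$$(V_j^*AV_j)^\dagger=G_j^\dagger(Q_j^*BQ_j)^{-1}(G_j^\dagger)^*,$$
so $FV_j(V_j^*AV_j)^\dagger V_j^*A=\Pi_jF$. Since $\operatorname{null}(A)=\operatorname{null}(F)$, the matrix $\mathcal T$ is similar to a block triangular matrix with diagonal blocks $I_{n-r}$ and $E$.

If $\rho(E)<1$, then $\mathcal T^k$ converges and $F$ annihilates the limit. Conversely, semi-convergence forces $E^kF\to0$, and $F$ is onto. ∎

Let $\lambda\notin\{0,(1-\gamma)^J\}$. Denote its $J$th roots by $\zeta_0,\dots,\zeta_{J-1}$ and put $g_m=g(\zeta_m)$. Given $u_0\in\mathbb C^r$, follow one sweep:
$$d_j=\Pi_ju_{j-1},\qquad y_j=u_{j-1}-d_j,\qquad u_j=y_j+(1-\gamma)d_j.$$
Set
$$\hat y_m=\frac1{\sqrt J}\sum_{j=1}^J\zeta_m^{-j}y_j,\qquad \hat d_m=\frac1{\sqrt J}\sum_{j=1}^J\zeta_m^{-j}d_j,\qquad w_m=\hat y_m^*B\hat y_m.$$
Each $w_m$ lies in the sector $|\arg w|\le\theta$, and $\Re w_m=\|\hat y_m\|^2$.

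**Lemma 3.2.** *With $f=(\lambda I-E)u_0$, we have*
$$\hat d_m=-g_m\hat y_m+\frac{f}{\sqrt J\,\lambda(\zeta_m-1+\gamma)},\qquad u_0=\frac1{\sqrt J}\sum_m\zeta_m(\hat y_m+\hat d_m),\tag{3.1}$$
$$\sum_m\hat d_m^*B\hat y_m=0,\tag{3.2}$$
$$\sum_{l\ne m}\|B\hat y_l\|^2\ge\frac\mu J\sum_l\|B\hat y_l\|^2\quad\text{for every }m.\tag{3.3}$$

**Proof.** Since $u_J=\lambda u_0-f$,
$$\sum_{j=1}^J\zeta_m^{-j}u_j=\zeta_m\sum_{j=1}^J\zeta_m^{-j}u_{j-1}-f/\lambda.$$
Substituting $u_j=y_j+(1-\gamma)d_j$ on the left and $u_{j-1}=y_j+d_j$ on the right gives the first formula in (3.1). The second is Fourier inversion at $j=1$.

Let $\varrho=|\lambda|^{1/J}$. By Parseval's identity, the sum in (3.2) equals $\sum_j\varrho^{-2j}d_j^*By_j$. Every term vanishes, because $d_j\in\mathcal V_j$ and $By_j\perp\mathcal V_j$.

The same orthogonality gives, for each unit vector $v$,
$$|v^*B\hat y_m|^2\le\frac1J\sum_j\|(I-P_j)v\|^2\,\sum_j\varrho^{-2j}\|By_j\|^2\le\Big(1-\frac\mu J\Big)\sum_l\|B\hat y_l\|^2.$$
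Maximizing over $v$ proves (3.3). ∎

Let $\Delta(\lambda)$ be the least opening of a closed sector with vertex $0$ that contains $g_0,\dots,g_{J-1}$. This scalar function determines the possible eigenvalues.

**Theorem 3.1.** *A number $\lambda\notin\{0,(1-\gamma)^J\}$ is an eigenvalue of $E$ for some admissible problem if and only if*
$$\Delta(\lambda)\ge\pi-\varphi.$$
*The problem can then be chosen as block SOR for a complex symmetric matrix with $J$ diagonal blocks of order two. If $\varphi\le\pi/2$, this matrix multiplied by $e^{i\pi/4}$ has the form (1.1).*

**Proof.** If $Eu_0=\lambda u_0$, then (3.1) and (3.2) give
$$\sum_m\bar g_mw_m=0.\tag{3.4}$$
Suppose $\Delta(\lambda)+\varphi<\pi$. The terms of (3.4) lie in a sector of opening less than $\pi$, so they all vanish. At most one $g_m$ is zero, so at most one $\hat y_m$ is nonzero. By (3.3) all $\hat y_m$ vanish, and (3.1) gives $u_0=0$.

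Now suppose $\Delta(\lambda)+\varphi\ge\pi$. No open half-plane with $0$ on its boundary contains all the nonzero numbers $\bar g_me^{\pm i\theta}$, so $0$ is a convex combination of them. Hence (3.4) holds over some nonempty index set with
$$g_m\ne0,\qquad w_m=\beta_m(1+is_m),\qquad \beta_m>0,\quad |s_m|\le\tan\theta.$$
On this index set, with coordinate vectors $e_m$, define $B=\operatorname{diag}(1+is_m)$ and
$$y_j=\sum_m\zeta_m^j\sqrt{\beta_m}\,e_m,\qquad d_j=-\sum_m\zeta_m^jg_m\sqrt{\beta_m}\,e_m,\qquad \mathcal V_j=\operatorname{span}\{d_j\}.$$
These subspaces span the whole space, because
$$\sum_{j=1}^JP_j=\frac{J\operatorname{diag}(\beta_m|g_m|^2)}{\sum_l\beta_l|g_l|^2}.\tag{3.5}$$

Equation (3.4) says that $d_j^*By_j=0$, so $\Pi_j(y_j+d_j)=d_j$. The definition of $g$ gives $y_j+(1-\gamma)d_j=y_{j+1}+d_{j+1}$. Therefore $u_0=y_1+d_1$ satisfies $Eu_0=\lambda u_0$. It is nonzero because $g$ never equals $1$.

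To make the example complex symmetric, take $B\oplus B$ with the subspaces spanned by $(d_j,0)$ and $(0,\bar d_j)$. This preserves the eigenvalue $\lambda$ and the constant $\mu$. The unitary matrix
$$\frac1{\sqrt2}\begin{pmatrix}I&I\\-iI&iI\end{pmatrix}$$
commutes with $B\oplus B$. It maps the $j$th subspace onto the span of $(d_j,-id_j)$ and its complex conjugate, which has a real two-column basis $F_j$. Put $F=[F_1,\dots,F_J]$ and $A=F^\top(B\oplus B)F$. Block SOR for $A$ has the required properties. ∎

We next evaluate $\Delta$ on and outside the unit circle.

**Lemma 3.3.** *We have*
$$\Delta(1)=\pi-2h(\delta),\qquad \Delta(e^{2iJt})=\pi-h(t)-h(\delta-t)\quad(0<t<\delta).$$
*Moreover, $\Delta(\lambda)\le\Delta(\lambda/|\lambda|)$ for $|\lambda|\ge1$.*

**Proof.** Let $\zeta=\varrho e^{2it}$ with $\varrho\ge1$. Then $g(\zeta)$ is a positive multiple of $(\zeta-1)(\bar\zeta-1+\gamma)$, and hence of
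$$p-\cos2t+i\kappa\sin2t,\qquad p=\frac{\varrho^2+1-\gamma}{(2-\gamma)\varrho}\ge1.\tag{3.6}$$
For $\varrho=1$ and $0<t<\pi$, we have $p=1$ and the argument is $\pi/2-h(t)$.

The roots of $e^{2iJt}$ correspond to $t,t+\delta,\dots,t+\pi-\delta$. The roots of unity other than $1$ correspond to $\delta,\dots,\pi-\delta$. This gives both formulas.

In each case the interval spanned by the arguments contains $0$. By (3.6), passing to $\varrho>1$ moves every argument toward $0$, and $g(\varrho)$ has argument $0$. This proves the inequality. ∎

**Theorem 3.2.** *Algorithm 2.1 is semi-convergent for every admissible problem if and only if*
$$\begin{cases}\varphi\le\arctan\Big(\dfrac{2-\gamma}{\gamma}\tan\dfrac\pi J\Big),&0<\gamma<1,\\[3mm] \varphi<2\arctan\Big(\dfrac{2-\gamma}{\gamma}\tan\dfrac\pi{2J}\Big),&1\le\gamma<2.\end{cases}\tag{3.7}$$
*The first bound is read as $\pi/2$ when $J=2$. For $\gamma=1$ the condition is $\varphi<\pi/J$. If (3.7) fails, there is a complex symmetric counterexample for block SOR.*

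**Proof.** The two bounds are $h(\delta)$ and $2h(\delta/2)$. Since
$$h'(t)=\frac{\kappa}{\kappa^2\cos^2t+\sin^2t},$$
the function $h$ is strictly concave on $[0,\pi/2]$ when $\gamma<1$, and convex there when $\gamma\ge1$.

Consider $h(t)+h(\delta-t)$ on $(0,\delta)$. In the first case its infimum is $h(\delta)$ and is not attained. In the second case its minimum is $2h(\delta/2)$. Thus (3.7) is equivalent to
$$\varphi<h(t)+h(\delta-t)\quad\text{for all }0<t<\delta,$$
and it implies $\varphi<2h(\delta)$.

If (3.7) holds, Theorem 3.1 and Lemma 3.3 exclude all eigenvalues with $|\lambda|\ge1$. If it fails, they provide an example with an eigenvalue of modulus one. Lemma 3.1 completes the proof. ∎

**Remark 3.1.** With complex $V_j$, the condition is necessary for each individual matrix. Suppose that $\varphi$ is the least angle of $A$ and that (3.7) fails. Then $S$ has the eigenvalues $\pm\tan\theta$.

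Choose a unimodular $\lambda\ne1$ with $\Delta(\lambda)\ge\pi-\varphi$. By (3.6), we can move $\lambda$ outward until two of the $g_m$ make an angle of exactly $\pi-\varphi$. The construction in Theorem 3.1 then applies on two corresponding eigenvectors of $S$. Adding their orthogonal complement to $\mathcal V_1$ gives spanning subspaces with $\rho(E)\ge1$.

Since $E$ need not be normal, error bounds require a resolvent estimate.

**Lemma 3.4.** *Let $1\le|\lambda|\le L$ and $\Delta(\lambda)+\varphi\le\pi-2\eta$, where $\eta>0$. Then*
$$\|(\lambda I-E)^{-1}\|\le\frac{C}{\mu+|\lambda-1|},\tag{3.8}$$
*where $C$ depends only on $J,\gamma,\varphi,L,\eta$.*

**Proof.** Below, $c$ and $C$ denote positive constants with this dependence. Put $Y^2=\sum_m\|\hat y_m\|^2$. Rotate the sector containing the numbers $\bar g_mw_m$ so that the positive real axis bisects it. Taking real parts and using (3.1) and (3.2), we get
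$$\sin\eta\sum_m|g_m|\,\|\hat y_m\|^2\le\Big|\sum_m\bar g_mw_m\Big|\le C\|f\|Y.$$

Since $|\lambda-1|\le JL|\zeta_m-1|$, every $|g_m|$ is at least $c|\lambda-1|$. The roots are at least $2\sin\delta$ apart, so all but at most one of the $|g_m|$ are at least $c$. Together with (3.3), these two facts give
$$\sum_m|g_m|\,\|\hat y_m\|^2\ge c(\mu+|\lambda-1|)Y^2.$$
Hence $Y\le C\|f\|/(\mu+|\lambda-1|)$. Finally, (3.1) gives $\|u_0\|\le C(Y+\|f\|)$, and $\mu+|\lambda-1|\le J+L+1$. ∎

Denote the bound in (3.7) by $\varphi_*=\min\{h(\delta),2h(\delta/2)\}$.

**Theorem 3.3.** *Let $\varphi<\varphi_*$. There are $C,c>0$, depending only on $J,\gamma,\varphi$, such that every admissible problem satisfies*
$$\|E^k\|\le Ce^{-c\mu k},\qquad \|E^k-E^{k+1}\|\le C/k\qquad(k\ge1).$$
*In particular, $|x^{(k)}-x_*|_H\le Ce^{-c\mu k}|x^{(0)}-x_*|_H$.*

**Proof.** By Lemmas 3.3 and 3.4, the bound (3.8) holds for $1\le|\lambda|\le2$. Take $c$ small, with $c(J+\pi)\le1/2$. Neumann series about points of the unit circle extend (3.8) to
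$$1-c(\mu+|\arg\lambda|)\le|\lambda|\le2.\tag{3.9}$$
Since $\rho(E)<1$, the contour
$$\lambda(\xi)=e^{i\xi}\big(1+1/k-c(\mu+|\xi|)\big),\qquad |\xi|\le\pi,$$
encloses the spectrum. On it,
$$|\lambda|^k\le e^{1-ck(\mu+|\xi|)},\qquad \frac1k\le|\lambda-1|+c(\mu+|\xi|)\le C(\mu+|\lambda-1|).$$
So the resolvent is bounded there by $Ck$, and its product with $1-\lambda$ is bounded by $C$. Cauchy's formula and $\int_{-\pi}^{\pi}e^{-ck|\xi|}\,d\xi\le2/(ck)$ give both estimates. ∎

Because the constants do not involve the dimension, Halperin's theorem extends to non-Hermitian forms.

**Corollary 3.1.** *Let $\mathfrak a$ be a bounded coercive sesquilinear form on a complex Hilbert space, with $|\arg\mathfrak a(v,v)|\le\varphi/2$ and $\varphi<\varphi_*$. Let $\Pi_1,\dots,\Pi_J$ be its Galerkin projections onto arbitrary closed subspaces, and $\Pi$ the Galerkin projection onto the closure of their sum. Then $E^ku\to u-\Pi u$ for every $u$.*

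**Proof.** Use the Hermitian part of $\mathfrak a$ as the inner product. Replace each subspace by a finite-dimensional subspace of it, and mark the resulting operators by primes. Theorem 3.3 applies to $E'$ on $\operatorname{range}(\Pi')$, while $E'=I$ on $\operatorname{null}(\Pi')$. As $\|\Pi'\|\le\sec\theta$, we obtain $\|E'^k\|\le C$ and $\|E'^k(I-E')\|\le C/k$.

By Céa's lemma, $\Pi_j'\to\Pi_j$ strongly along the net of such subspaces, so both bounds pass to $E$. By the mean ergodic theorem, the space is the direct sum of $\operatorname{null}(I-E)$ and the closure of $\operatorname{range}(I-E)$. Hence $E^ku$ converges to a fixed vector $v$.

Identities (3.1), (3.2) and (3.4) hold in Hilbert space. For $\lambda=1$ and $u_0=v$ they force $g_m\hat y_m=0$ for all $m$, and so all $d_j=0$. Thus $\Pi v=0$. Since $u-v\in\operatorname{range}(\Pi)$, we conclude that $u-v=\Pi u$. ∎

We turn to the preconditioned matrix $RA=I-\mathcal T$. Its index condition has a larger threshold, which also governs Krylov acceleration.

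**Theorem 3.4.** *Suppose that*
$$\varphi<2h(\delta)=2\arctan\Big(\frac{2-\gamma}{\gamma}\tan\frac\pi J\Big),\tag{3.10}$$
*which for $\gamma=1$ means $\varphi<2\pi/J$. Then the following hold.*

1. *Every admissible problem has $\operatorname{null}(RA)=\operatorname{null}(A)$ and $\operatorname{index}(RA)\le1$. Also $|x-x_*|_H\le C\mu^{-1}|R(b-Ax)|_H$, with $C=C(J,\gamma,\varphi)$.*
2. *For each $\mu_0>0$ there is an integer $d=d(J,\gamma,\varphi,\mu_0)$ such that, whenever $\mu\ge\mu_0$, each cycle of GMRES($d$) minimizing $|R(b-Ax)|_H$ at least halves this quantity.*

*If (3.10) fails, there are a complex symmetric block SOR problem and a starting vector for which every Krylov method for $RAx=Rb$ leaves the nonzero residual $b-Ax^{(0)}$ unchanged.*

**Proof.** We have $\|E\|\le L-1$, where $L=1+(1+2\sec\theta)^J$. By (3.10) and Lemmas 3.3 and 3.4, the bound (3.8) holds on the real interval $[1,L]$. Part 1 follows from the case $\lambda=1$, the block triangular form in Lemma 3.1, and
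$$FR(b-Ax)=-(I-E)F(x-x_*).$$

Let $\mathcal K$ be the disc $|\lambda|\le L$ with the open $\varepsilon$-neighborhood of $[1,L]$ removed, where $\varepsilon=\min\{1/2,\mu_0/(2C)\}$. The spectrum of $E$ lies in its interior. On $\partial\mathcal K$ the resolvent is bounded by $\max\{1,2C/\mu_0\}$.

The complement of $\mathcal K$ is connected and contains $1$. By Runge's theorem, $1/(1-\lambda)$ is a uniform limit of polynomials on $\mathcal K$. So there are polynomials $q$ with $q(1)=1$ that are arbitrarily small on $\mathcal K$. By Cauchy's formula, one such $q$ satisfies $\|q(E)\|\le1/2$ for all the problems considered. The minimizing property of GMRES gives part 2 with $d=\deg q$.

If (3.10) fails, Theorem 3.1 gives an example with $Eu_0=u_0\ne0$. Choose $x^{(0)}$ with $F(x^{(0)}-x_*)=u_0$. A Krylov iterate has error $q(\mathcal T)(x^{(0)}-x_*)$ with $q(1)=1$. Its residual is therefore $-F^*Bq(E)u_0=-F^*Bu_0$. ∎

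To choose $\gamma$, we compute the worst semi-convergence factor for ill-conditioned problems. Let $\vartheta(\mu_0)$ be the supremum of $\rho(E)$ over admissible problems with $\mu\ge\mu_0$. Put $\psi=\pi/2-h(\delta)$, so that $\tan\psi=\kappa\cot\delta$.

**Theorem 3.5.** *For fixed $J,\gamma$ and $\varphi<\varphi_*$, as $\mu_0\to0$,*
$$\vartheta(\mu_0)=1-\Gamma\mu_0+O(\mu_0^2),\qquad \Gamma=2\kappa\cos\psi\cos(\psi+\varphi).$$
*If $J\ge3$ and $\varphi<\pi/2$, the coefficient $\Gamma$ is largest at the parameter $\gamma_*$ given by*
$$\frac{\gamma_*}{2-\gamma_*}=\tan\frac\pi J\,\tan\Big(\frac\pi4-\frac\varphi2\Big),\qquad\text{and then}\qquad \Gamma=(1-\sin\varphi)\tan\frac\pi J.$$

**Proof.** Note that $\psi+\varphi<\pi/2$. Let $\lambda$ be an eigenvalue with $|\lambda|\ge1-\Gamma\mu_0$. Since (3.9) contains no eigenvalues, $\lambda=1+O(\mu_0)$. Number the roots so that $\zeta_m=e^{2im\delta}+O(\mu_0)$. Then
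$$g_0=\frac{\lambda-1}{J\gamma}+O(\mu_0^2),\qquad g_m=\frac{2\cos\psi_m}{2-\gamma}e^{i\psi_m}+O(\mu_0)\quad(m\ne0),$$
where $\tan\psi_m=\kappa\cot m\delta$ and $|\psi_m|\le\psi$.

Normalize the numbers $t_m=\|B\hat y_m\|^2$ to have sum one, and put $\tau=\sum_{m\ne0}t_m$. By (3.3), $\tau\ge\mu_0/J$. Diagonalizing $S$ shows that $w_m$ is $t_m$ times a convex combination of numbers $e^{i\phi}\cos\phi$ with $|\phi|\le\theta$. These numbers lie on the circle with diameter $[0,1]$.

By (3.4), $-g_0\bar w_0=\sum_{m\ne0}g_m\bar w_m$. For small $\mu_0$ the right side has real part at least $c\tau$. So $\tau=O(\mu_0)$, and $c\le|w_0|\le\cos(\arg w_0)$. Consequently
$$1-|\lambda|=2J\kappa\sum_{m\ne0}\cos\psi_m\,\Re\Big(e^{i\psi_m}\frac{\bar w_m}{\bar w_0}\Big)+O(\mu_0^2).\tag{3.11}$$
On $[0,\psi]\times[0,\theta]^2$, the function
$$(\chi,\phi,\phi_0)\mapsto\cos\chi\,\cos\phi\,\frac{\cos(\chi+\phi+\phi_0)}{\cos\phi_0}$$
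is positive and nonincreasing in each variable. Hence the $m$th summand in (3.11) is at least $t_m\cos\psi\cos(\psi+\varphi)$. This gives $1-|\lambda|\ge\Gamma\mu_0-O(\mu_0^2)$.

For the reverse inequality, put $\nu=\mu_0/J$ and use only two weights, $w_0=(1-\nu)e^{i\theta}$ and $w_1=\nu e^{-i\theta}$. Equation (3.4) becomes
$$(1-\nu)g(\zeta_0)+\nu e^{i\varphi}g(\zeta_0e^{2i\delta})=0.$$
By the implicit function theorem it has a solution $\zeta_0=1+O(\nu)$. The construction in Theorem 3.1 realizes $\lambda=\zeta_0^J$. Since $(1-\nu)|g_0|=\nu|g_1|$, formula (3.5) gives $\mu=\mu_0$. Formula (3.11) gives $1-|\lambda|=\Gamma\mu_0+O(\mu_0^2)$.

For $J\ge3$ we can write $\Gamma=\tan\delta\,[\sin(2\psi+\varphi)-\sin\varphi]$, which is largest at $\psi=\pi/4-\theta$. It remains to check that this choice satisfies $\varphi<\varphi_*$. First, $\varphi<h(\delta)=\pi/4+\theta$. For $J\ge4$ this suffices, because $\kappa\le1$. For $J=3$ we have $\kappa\tan\theta\le\sqrt3/4<\tan(\pi/6)$, so $\varphi<2h(\delta/2)$ as well. ∎

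By Theorem 3.2, when $J\ge3$ no single $\gamma$ makes Algorithm 2.1 semi-convergent on the whole class (1.1). Real P-SHSS local solves remove this obstruction.

**Theorem 3.6.** *Let $J\ge2$, $\alpha>0$ and $0<\gamma<2$. Algorithm 2.2 is semi-convergent for every consistent system (1.1) and all real spanning $V_1,\dots,V_J$ if and only if*
$$\frac{\gamma}{2-\gamma}\le\tan\frac{\pi}{2J}.\tag{3.12}$$

**Proof.** Apply the reduction to $(1-i)A$, so that $\|S\|\le1$. Lemma 3.1 holds with $\Pi_j$ replaced by $N_jB$, where
$$N_j=FV_j(\alpha I+V_j^*HV_j)^{-1}V_j^*F^*.$$
This matrix is Hermitian, has range $\mathcal V_j$, and has its eigenvalues in $[0,1)$.

*Sufficiency.* Assume (3.12), and suppose $Eu_0=\lambda u_0$ with $u_0\ne0$ and $|\lambda|=1$. The corrections $v_j=u_{j-1}-u_j=\gamma N_jBu_{j-1}$ do not all vanish, since the $\mathcal V_j$ span $\mathbb C^r$. Normalize them so that $\sum_j\|v_j\|^2=1$. Then $\sum_jv_j^*Bu_{j-1}$ is real and exceeds $1/\gamma$.

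The transform of $(v_j)$ is $1-\zeta_m$ times that of $(u_{j-1})$. Parseval's identity therefore gives
$$\sum_jv_j^*Bu_{j-1}=\frac12\sum_{\zeta_m\ne1}\|\hat v_m\|^2(1+is_m)(1+ic_m),$$
where $|s_m|\le1$ and $c_m=\cot(\tfrac12\arg\zeta_m)$. Write $\langle\cdot\rangle$ for the average with weights $\|\hat v_m\|^2$. Taking imaginary and real parts, we find
$$\langle c\rangle=-\langle s\rangle\in[-1,1],\qquad X:=-\langle sc\rangle>1/\kappa\ge\cot(\delta/2)\ge1.$$

If $\lambda=1$, then $X\le\max|c_m|=\cot\delta$, a contradiction. Otherwise $\lambda=e^{2iJt}$ with $0<t<\delta$, and $-c''\le c_m\le c'$, where $c'=\cot t$ and $c''=\cot(\delta-t)$. Averaging $(1-s_m)(c'-c_m)\ge0$ and $(1+s_m)(c''+c_m)\ge0$ gives
$$X-1\le(c'-1)(1+\langle c\rangle),\qquad X-1\le(c''-1)(1-\langle c\rangle).$$
Thus $c',c''>1$. Since $1/(\cot t-1)$ is convex on $(0,\pi/4)$,
$$\frac2{\cot(\delta/2)-1}\le\frac1{c'-1}+\frac1{c''-1}\le\frac2{X-1}.$$
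This contradicts $X>\cot(\delta/2)$.

So $E$ has no unimodular eigenvalue, and the same holds with $\sigma S$ in place of $S$ for $0\le\sigma\le1$. At $\sigma=0$ we have $\|E\|\le1$. Continuity of the eigenvalues now gives $\rho(E)<1$.

*Necessity.* If (3.12) fails, then $\arg g(e^{i\delta})>\pi/4$. By (3.6) there is $\varrho>1$ with $\arg g(\varrho e^{\pm i\delta})=\pm\pi/4$. The weights $1\mp i$ satisfy (3.4), so the construction in Theorem 3.1 gives an example of the form (1.1) with eigenvalue $-\varrho^J$.

In this example $Q_j^*BQ_j=I$, and hence $\Pi_j=P_jB$. Multiplying $A$ by a large positive number makes $N_j$ arbitrarily close to $P_j$. Algorithm 2.2 then also has an eigenvalue outside the unit disc. ∎

## 4. Examples

The examples below are analytical. Table 1 evaluates conditions (3.7), (3.10) and (3.12).

**Table 1.** Exact thresholds (decimals rounded). The last two columns refer to the whole class (1.1).

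| $J$ | Solver, $\gamma=1$ | Preconditioner, $\gamma=1$ | Algorithm 2.1 as preconditioner | Algorithm 2.2 as solver |
|---|---|---|---|---|
| 2 | $\varphi<90^\circ$ | $\varphi<180^\circ$ | $\gamma<2$ | $\gamma\le1$ |
| 3 | $\varphi<60^\circ$ | $\varphi<120^\circ$ | $\gamma<1.268$ | $\gamma\le0.732$ |
| 4 | $\varphi<45^\circ$ | $\varphi<90^\circ$ | $\gamma<1$ | $\gamma\le0.586$ |
| 5 | $\varphi<36^\circ$ | $\varphi<72^\circ$ | $\gamma<0.842$ | $\gamma\le0.490$ |

**Example 1** (*An extremal matrix*). For $0<\theta\le\pi/4$, let $A$ have the blocks
$$A_{jl}=\cos\theta\cos((l-j)\delta)\,I_2+i\sin\theta\sin((l-j)\delta)\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad 1\le j,l\le J.$$
Diagonalizing the $2\times2$ matrix splits $A$ into the two matrices $[\cos((l-j)\delta\mp\theta)]$. So $A$ has angle $2\theta$, and $e^{i\pi/4}A$ has the form (1.1).

Up to diagonal scaling, the first summand is the matrix $[d_j^*Bd_l]$ of Theorem 3.1, with roots $\varrho e^{\pm i\delta}$ and weights $e^{\mp i\theta}$. Solving (3.4) for $\gamma=1$ gives the block Gauss–Seidel eigenvalue
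$$\lambda=-\Big(\frac{\cos(\pi/J-\theta)}{\cos\theta}\Big)^J.$$
It equals $-1$ at $2\theta=\pi/J$. For $J=3$ and $\theta=\pi/4$ it is $-(5+3\sqrt3)/4$.

**Example 2** (*A complex principal coefficient*). Discretize $-\nabla\cdot(\sigma\nabla u)$ by conforming finite elements. Let $\sigma$ be measurable, with $0<\sigma_0\le|\sigma|\le\sigma_1$ and $0\le\arg\sigma\le\varphi\le\pi/2$. The stiffness matrix has the form (1.1) and angle at most $\varphi$. It is singular under Neumann conditions.

The number $\mu^{-1}$ is the best constant in the bound $\min\sum_j|v_j|_H^2\le\mu^{-1}|v|_H^2$, where the minimum is over splittings $v=\sum_jv_j$ modulo $\operatorname{null}(H)$. Hence $\mu\ge(\sigma_0/\sigma_1)\mu_1\cos\theta$, where $\mu_1$ is the constant for $\sigma\equiv1$.

For standard two-level decompositions with generous overlap and a bounded number of colors, $\mu_1$ is bounded below independently of both mesh sizes [18]. Theorems 3.3 and 3.4 then give mesh-independent rates. In particular, GMRES is mesh-independent for every such coefficient if $\gamma/(2-\gamma)<\tan(\pi/J)$. No smoothness of $\sigma$ or fineness of the coarse mesh is needed.

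**Example 3** (*Lexicographic point SOR*). Let $A=D+L+U$ have a nonzero diagonal. Suppose there are integer labels with $1\le\ell_q-\ell_p\le J-1$ whenever the unknowns $p<q$ are coupled. Following the idea of Adams and Jordan [19], color the unknowns by $\ell_p\bmod J$.

A diagonal similarity with entries $\lambda^{\lfloor\ell_p/J\rfloor}$ turns $(\lambda-1+\gamma)D+\gamma\lambda L+\gamma U$ into the corresponding matrix for the $J$-color ordering. The two iteration matrices therefore have the same characteristic polynomial. By Lemma 3.1, condition (3.7) with this $J$ suffices for the original ordering.

For a nine-point stencil on a non-periodic rectangular grid, the label $p_1+2p_2$ of the node $(p_1,p_2)$ gives $J=4$. So lexicographic Gauss–Seidel is semi-convergent on every such grid whenever $\varphi<\pi/4$.

## 5. Conclusions

For cyclic relaxation over $J\ge2$ subspaces with exact local solves, we found the exact angle conditions under which all consistent problems are solved. Without relaxation they are $\varphi<\pi/J$ for the stationary iteration and $\varphi<2\pi/J$ with Krylov acceleration. Strictly inside these ranges, the bounds depend on the stability constant but not on the dimension. With P-SHSS local solves, condition (3.12) is necessary and sufficient on the whole class (1.1).

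These conditions are sharp over all decompositions, so a particular decomposition may still succeed beyond them. The parameter $\gamma_*$ optimizes the first-order term of the worst-case factor. We have not determined the optimum for a fixed positive $\mu$.
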